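# The Approximation Threshold of Sample Allocation in Federated PAC Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A planner who coordinates federated learning must decide how many samples to buy from each agent so that every agent meets an $(\varepsilon,\delta)$ accuracy target. For a finite class $\mathcal H$, Procaccia, Shao and Shapira approximate the cheapest allocation within $1+\ln|\mathcal H|/\ln(1/\delta)$ by a linear program. We determine how far this ratio can be improved in polynomial time, assuming $\mathrm P\ne\mathrm{NP}$. Instances are given explicitly, and ratios allow an additive number of samples per agent that is independent of $\varepsilon$. If $\delta$ tends to zero with $|\mathcal H|$ at any efficiently computable rate, their ratio is optimal, including its leading constant. For every fixed $\delta$ it can be improved, and the exact threshold is $\ln|\mathcal H|/\Lambda(\delta)$. Here $\Lambda(\delta)>\ln(1/\delta)$ is the value of an extremal problem about random covers, and

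$$\Lambda(\delta)=\ln(1/\delta)+\ln\ln(1/\delta)+1-\ln2+o(1)\qquad(\delta\to0).$$

A new linear program approaches this threshold. The matching hardness holds even with binary labels and equal costs.

## 1 Introduction

In federated learning, a sample collected by one agent can rule out hypotheses that would have harmed another. When agents have different distributions, the value of a sample depends on its source. A coordinator therefore faces a purchasing problem: it must decide whose data to buy, and how much, before seeing any of it.

Procaccia, Shao and Shapira (2025) formalize this problem with PAC targets and base their payment mechanism on it. For a class of $n$ hypotheses, their linear program (LP) requires each harmful hypothesis to survive with probability at most $\delta/n$. Every feasible allocation already achieves probability at most $\delta$. Comparing the two gives the ratio

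$$1+\frac{\ln n}{\ln(1/\delta)}.\tag{1}$$

The loss comes from a union bound, which can be very wasteful. For a single agent and constant $\delta$, a planner could avoid most of it by simulating the sampling process. With many agents, simulation can evaluate an allocation but does not say which one to try. This leads to our question: *how much of the union-bound loss must an efficient planner pay?*

**Our Results.** Section 2 describes the model and defines *asymptotic* ratios, which allow an additive number of samples per agent independent of $\varepsilon$. Section 3 introduces a constant $\Lambda(\delta)$, shows that it always exceeds $\ln(1/\delta)$, and evaluates it up to $o(1)$ as $\delta\to0$ (Theorem 1). Section 4 gives, for every fixed $\delta$ and $\gamma>0$, a deterministic polynomial-time algorithm with asymptotic ratio $(1+\gamma)\ln n/\Lambda(\delta)$ (Theorem 2). Section 5 shows that $(1-\gamma)\ln n/\Lambda(\delta)$ is impossible unless $\mathrm P=\mathrm{NP}$. Under the same assumption, (1) admits no constant-factor improvement when $\delta=\delta(n)$ is efficiently computable and tends to zero (Theorem 3).

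For example, at 95% confidence the leading constant of (1) can be reduced by 31%, while reducing it by 40% is NP-hard.

**Related Work.** Blum et al. (2017) introduced collaborative PAC learning. Blum et al. (2021) studied optimal and stable contribution profiles, including an LP for linear utilities. The closest work is Procaccia et al. (2025). Besides (1), they prove that testing an allocation for feasibility is NP-hard. That reduction takes $\delta$ extremely close to 1. We know of no earlier improvement of (1) or lower bound matching it.

Covering under uncertainty has been studied with random demands (Agrawal et al., 2008), with random sets and adaptive choices (Goemans and Vondrák, 2006), and by exact chance-constrained optimization (Wu and Küçükyavuz, 2017). Falgas-Ravry et al. (2016) study the time to cover a set by random subsets from a given distribution.

Our reduction builds on the hardness of Set Cover (Lund and Yannakakis, 1994; Feige, 1998; Dinur and Steurer, 2014; Moshkovitz, 2015). It replaces the partition systems of that literature by products of arbitrary random covers, derandomized as in Naor et al. (1995). Tracking the logarithm of the number of uncovered elements is also familiar from Set Cover; see, for example, Gupta et al. (2021). The new ingredients are the constant $\Lambda(\delta)$, the valid inequalities it gives, and the proof that it governs both algorithms and hardness.

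## 2 Model

### 2.1 The Sample-Allocation Problem

We use the model of Procaccia et al. (2025).

**Agents and data.** An instance has a finite domain $\mathcal X$, a class $\mathcal H$ of $n\ge2$ hypotheses, parameters $\varepsilon,\delta\in(0,1)$, and $k$ agents. Agent $i$ has a distribution $\mathcal D_i$ on $\mathcal X$ and a cost $c_i>0$ per sample. Hypotheses and distributions are given as tables, and all input numbers are rational. Under an allocation $\mathbf m\in\mathbb N^k$, agent $i$ draws $m_i$ independent points from $\mathcal D_i$. The points are labeled by a target $h^\star\in\mathcal H$ and pooled.

**Accuracy targets.** The server runs empirical risk minimization with worst-case tie-breaking, so it may return any hypothesis consistent with the sample. We call a pair $(i,h^\star)$ a *test*, and associate with it the sets

$$\Omega=\{h\in\mathcal H:\mathcal D_i(h\ne h^\star)>\varepsilon\},\qquad B_x=\{h\in\Omega:h(x)\ne h^\star(x)\}.\tag{2}$$

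The test *fails* if the sets $B_x$ of the sampled points do not cover $\Omega$. Tests with $\Omega=\emptyset$ never fail and are ignored. An allocation is *feasible* if each test fails with probability at most $\delta$.

Let $\mathrm{OPT}$ be the least cost $\mathbf c^\top\mathbf m$ of a feasible allocation. The self-sufficiency assumption of the original model can always be met by scaling down all costs, which affects no ratio. Throughout, $L=\ln(1/\delta)$.

### 2.2 Approximation Ratios

**Definition 1.** An algorithm has *asymptotic ratio* $\rho(n)$ if it always returns a feasible $\mathbf m$ and there is a polynomial $P$ such that, whenever $n$ is sufficiently large,

$$\mathbf c^\top\mathbf m\le\rho(n)\,\mathrm{OPT}+P(k,n)\,\|\mathbf c\|_1.$$

The LP of Procaccia et al., rounded up to integers, has asymptotic ratio (1) with $P=1$. The additive term separates the cost of sampling uncertainty from the cost of integrality. Indeed, if every $\mathcal D_i$ is a point mass, then $\delta$ plays no role and the problem is Minimum Test Set, which inherits the logarithmic hardness of Set Cover (Berman et al., 2005). Our lower bounds hold for every $P$, and so also apply to purely multiplicative ratios.

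## 3 The Cost of a Random Cover

**Definition 2.** A *random cover* consists of a nonempty finite set $\Omega$, subsets $B_1,\dots,B_D$, and rates $\boldsymbol\lambda\in[0,\infty)^D$. Each $B_j$ is selected independently with probability $1-e^{-\lambda_j}$. Its *failure probability* $F(\boldsymbol\lambda)$ is the probability that the selected sets do not cover $\Omega$. Its *cost* under a probability distribution $\nu$ on $\Omega$ is

$$\sum_{j=1}^D\lambda_ja_j,\qquad a_j=\ln\frac1{1-\nu(B_j)},$$

with $0\cdot\infty=0$. Let $\Lambda(\delta)$ be the infimum of the cost over all random covers with $F(\boldsymbol\lambda)\le\delta$ and all $\nu$.

To interpret the cost, let $\nu$ be uniform on the hypotheses that have survived so far. Then $a_j$ is the amount by which $B_j$ reduces the logarithm of their number. Thus $\Lambda(\delta)$ is the slowest rate of progress that a successful sampling plan can have.

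**Warm-Up Example.** Split $\Omega$ into $D\ge2$ parts of equal mass, and give each part rate $\ln(D/\delta)$. The failure probability is at most $\delta$, and the cost is

$$D\ln\frac D{D-1}\cdot(L+\ln D)=\Bigl(1+\frac1{2D}+O(D^{-2})\Bigr)(L+\ln D).\tag{3}$$

Small $D$ inflates the first factor, and large $D$ inflates the second. The best choice is $D\approx L/2$. As $\delta\to0$, no system of overlapping sets improves on it by more than $o(1)$.

**Theorem 1 (The covering constant).** *Let $\delta\in(0,1)$ and $\beta=L/(1-\delta)$. Then*

$$\Lambda(\delta)\ge\begin{cases}3L/2&\text{if }\beta\le2,\\ L+\ln(\beta/2)+1-\beta\delta/2&\text{if }\beta\ge2,\end{cases}$$

*and, for every integer $D\ge2$,*

$$\Lambda(\delta)\le D\ln\frac D{D-1}\cdot\ln\frac1{1-(1-\delta)^{1/D}}.$$

*In particular, $\Lambda(\delta)>L$ for every $\delta$, and $\Lambda(\delta)=L+\ln L+1-\ln2+o(1)$ as $\delta\to0$.*

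The proof is in Appendix A. For common confidence levels, the bounds are as follows.

| $\delta$ | $\ln(1/\delta)$ | Interval containing $\Lambda(\delta)$ |
|---|---|---|
| 0.1 | 2.30 | $[3.42,\ 4.10]$ |
| 0.05 | 3.00 | $[4.37,\ 4.96]$ |
| 0.01 | 4.61 | $[6.42,\ 6.90]$ |

## 4 Coordination Beyond the Union Bound

Suppose that agent $i$ contributes a Poisson number of samples with mean $y_i$. Point $x$ then appears with probability $1-e^{-\mu_{\mathbf y}(x)}$, independently of the other points, where

$$\mu_{\mathbf y}(x)=\sum_iy_i\mathcal D_i(x).$$

Each test becomes a random cover. If it fails with probability at most $\delta$, its cost is at least $\Lambda(\delta)$ under *every* $\nu$. These conditions are linear in $\mathbf y$.

To keep the coefficients finite, we replace $\ln\frac1{1-w}$ by a bounded, convex, piecewise linear approximation $\psi(w)$. After normalization, the program is

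$$\min_{\mathbf y\ge0}\ \mathbf c^\top\mathbf y\quad\text{s.t.}\quad\sum_{x\in\mathcal X}\mu_{\mathbf y}(x)\,\psi\bigl(\nu(B_x)\bigr)\ge1\quad\text{for every test and every distribution $\nu$ on its set $\Omega$.}\tag{4}$$

The choice $\psi(w)=w$ gives, up to scaling, the Poisson form of the union-bound LP. The curvature of $\psi$ produces the improvement. By the minimax theorem, (4) has a polynomial-size formulation. Sampling at a feasible rate $\mathbf y$ reduces the logarithm of the number of survivors at roughly unit speed or faster, so it suffices to scale $\mathbf y$ by about $\ln n$.

**Theorem 2 (Approximation).** *For every fixed $\delta\in(0,1)$ and $\gamma>0$, there are a constant $C$ and a deterministic polynomial-time algorithm that returns a feasible $\mathbf m$ with*

$$\mathbf c^\top\mathbf m\le\Bigl((1+\gamma)\frac{\ln n}{\Lambda(\delta)}+C\Bigr)\Bigl(\mathrm{OPT}+C\ln(2k)\,\|\mathbf c\|_1\Bigr).$$

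Neither $\varepsilon$ nor $\delta$ is relaxed. The additive term is negligible once the optimum buys much more than $\ln(2k)$ samples per agent, on a cost-weighted average. The proof is in Appendix B.

## 5 The Limits of Efficient Coordination

**Theorem 3 (Hardness).** *Assume $\mathrm P\ne\mathrm{NP}$, and let $\gamma\in(0,1)$. The following hold even with binary labels and equal costs.*

1. *For every fixed rational $\delta\in(0,1)$, no polynomial-time algorithm has asymptotic ratio $(1-\gamma)\ln n/\Lambda(\delta)$.*
2. *Let $\delta(n)\in(0,1)$ be rational, computable in time polynomial in $n$, and tend to zero. On instances with $\delta=\delta(n)$, no polynomial-time algorithm has asymptotic ratio $(1-\gamma)\bigl(1+\ln n/\ln(1/\delta)\bigr)$.*

Together with (1), the second part gives a family of constant thresholds.

**Corollary 1.** *Fix a rational $a>0$ and let $\delta=1/\lceil n^a\rceil$. Unless $\mathrm P=\mathrm{NP}$, the smallest constant asymptotic ratio achievable in polynomial time is $1+1/a$.*

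The direct reduction from Set Cover does not give these bounds. If each agent occasionally produces one set, then collecting a cover of size $s$ requires rate about $\ln(s/\delta)$ per set. For fixed $\delta$, this coupon-collector loss can cancel the logarithmic gap.

We use the fact that the confidence requirement applies to each test separately. Our instance has many tests, which share their data sources. If the underlying Label Cover instance is satisfiable, one allocation presents every test with a nearly optimal random cover of constant size. No union bound across tests is needed. If the instance has small value, almost every cheaply served test receives sets that behave independently. Such a test must accumulate cost nearly $\ln n$ before it can succeed. The full proof is in Appendix C.

## 6 Discussion

**Mechanisms.** The incentive argument for the pay-what-you-contribute rule of Procaccia et al. uses only that the allocation is feasible for the reported distributions. It therefore applies equally to the allocation of Theorem 2. Theorem 3 limits every polynomial-time mechanism that meets all targets, whatever its payments.

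**Information.** The union-bound LP needs only pairwise disagreement probabilities, whereas (4) uses the distributions themselves. Our hardness holds even with this full information. We leave open the exact threshold for planners restricted to pairwise statistics.

**VC dimension.** A binary class of size $n$ has VC dimension $d\le\log_2n$. For fixed $\delta$, Theorem 3 therefore also rules out the ratio $(1-\gamma)\,d\ln2/\Lambda(\delta)$ unless $\mathrm P=\mathrm{NP}$.

**Remaining questions.** We do not know a closed form for $\Lambda(\delta)$ at a fixed $\delta$, or whether partitions attain it. We have also not determined the threshold when no additive term is allowed.

## A Details and Proofs for Section 3

For a random cover, let $r(\omega)=\sum_{j:\,\omega\in B_j}\lambda_j$. The element $\omega$ is uncovered with probability $e^{-r(\omega)}$.

### A.1 Proof of the Bounds on the Covering Constant (Theorem 1)

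**Lower bound.** Take a random cover with $F(\boldsymbol\lambda)\le\delta$ and a distribution $\nu$. Restricting $\Omega$ to the support of $\nu$ preserves the cost and cannot increase $F$, so assume that $\nu$ has full support. Every element satisfies $r(\omega)\ge L$. Put

$$\bar r=\mathbb E_{\omega\sim\nu}\,r(\omega)=\sum_j\lambda_j\nu(B_j),\qquad S=\sum_j\lambda_j\nu(B_j)^2.$$

Since $\ln\frac1{1-w}\ge w+w^2/2$, the cost is at least $\bar r+S/2$.

Let $U$ be the random set of uncovered elements. Define $u(\omega)=\mathbb E[\nu(U)\mid\omega\in U]$ and $\bar u=\mathbb E_{\omega\sim\nu}\,u(\omega)\in(0,1]$. We bound both $\bar r$ and $S$ in terms of $\bar u$.

On the event $U\ne\emptyset$ we have $\sum_{\omega\in U}\nu(\omega)/\nu(U)=1$. This gives the equality below, which is the harmonic mean formula of Aldous (1989). The inequalities after it follow from Jensen's inequality:

$$\delta\ge\Pr[U\ne\emptyset]=\sum_\omega\nu(\omega)e^{-r(\omega)}\,\mathbb E\Bigl[\frac1{\nu(U)}\Bigm|\omega\in U\Bigr]\ge\sum_\omega\nu(\omega)e^{-r(\omega)-\ln u(\omega)}\ge e^{-\bar r-\ln\bar u}.$$

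Hence $\bar r\ge L-\ln\bar u$.

Next, let $\kappa(\omega,\omega')$ be the total rate of the sets containing both $\omega$ and $\omega'$. Its mean under $\nu\times\nu$ is $S$, and

$$\bar u=\mathbb E_{\omega,\omega'\sim\nu}\,e^{-r(\omega')+\kappa(\omega,\omega')}.$$

For $r\ge L$ and $0\le\kappa\le r$, convexity in $\kappa$ gives

$$e^{-r+\kappa}\le e^{-r}+\kappa\,\frac{1-e^{-r}}r\le\delta+\frac\kappa\beta,$$

where the last step uses that $(1-e^{-r})/r$ is decreasing. Thus $S\ge\beta(\bar u-\delta)$, and the cost is at least

$$L-\ln\bar u+\tfrac\beta2(\bar u-\delta).$$

Over $(0,1]$, this is minimized at $\bar u=\min\{1,2/\beta\}$, which gives the two stated bounds. Both exceed $L$, because $\beta\delta=L/(e^L-1)\le1$.

**Upper bound.** Use $D$ equal parts, each selected with probability $(1-\delta)^{1/D}$.

**Asymptotics.** As $\delta\to0$, the lower bound is $L+\ln(L/2)+1+o(1)$. So is (3) with $D=\lceil L/2\rceil$. ∎

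### A.2 Rescaling a Random Cover

The first inequality below is due to Birnbaum et al. (1966). We include its short proof.

**Lemma 1.** *Consider any random cover.*

*(a) For $0<\theta\le1$, we have $F(\theta\boldsymbol\lambda)\ge F(\boldsymbol\lambda)^\theta$. Consequently, $\Lambda(\delta^\theta)\ge\theta\Lambda(\delta)$.*

*(b) If $|\Omega|\le n$ and $F(\boldsymbol\lambda)\le\delta\le1/4$, then $F(\boldsymbol\lambda/t)\le1/2$ for $t=\ln(n/\delta)/\ln(4n)\ge1$.*

*Proof.* (a) We show that $\mathbb E_{\theta\boldsymbol\lambda}[g^\theta]\ge(\mathbb E_{\boldsymbol\lambda}g)^\theta$ for every nonincreasing function $g:\{0,1\}^D\to[0,\infty)$ of the selection indicators. For $D=1$, put $p=e^{-\lambda_1}$ and $s=(1-p)g(1)$. The claim rearranges to

$$(pg(0))^\theta-(pg(1))^\theta\ge(pg(0)+s)^\theta-(pg(1)+s)^\theta,$$

which holds by concavity. For larger $D$, condition on the last indicator and apply the induction hypothesis. Then apply the case $D=1$ to the conditional expectation of $g$, which is nonincreasing.

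Taking $g$ to be the indicator of failure proves the first assertion. It follows that $F(\boldsymbol\lambda)\le\delta^\theta$ implies $F(\boldsymbol\lambda/\theta)\le\delta$, which proves the second.

(b) Generate the selection as the union of two independent rounds, with rates $\boldsymbol\lambda/t$ and $(t-1)\boldsymbol\lambda/t$. Suppose $F(\boldsymbol\lambda/t)>1/2$. The probability that some $\omega$ with $r(\omega)/t>\ln(4n)$ survives the first round is at most $1/4$. So with probability more than $1/4$, some $\omega$ with $r(\omega)/t\le\ln(4n)$ survives it. That element survives the second round with probability at least $(4n)^{1-t}=4\delta$. Hence $F(\boldsymbol\lambda)>\delta$, a contradiction. ∎

## B Details and Proofs for Section 4

Fix $\delta$ and a small rational $\eta\in(0,1/2]$, and write $\Lambda=\Lambda(\delta)$. Choose a rational $\zeta\in(0,\delta/2]$ with $\delta+\zeta<\delta^{1-\eta}$. Then choose an integer $R\ge\eta^{-2}$ so large that

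$$(\delta+\zeta)\,e^{4\Lambda/\ln R}\le\delta^{1-\eta}.\tag{5}$$

Let $\psi:[0,1]\to\mathbb R$ be continuous, with $\psi(0)=0$ and slope $R/(R-r)$ on $[r/R,(r+1)/R]$ for $r=0,\dots,R-1$. It is convex and increasing.

Its slope at $w$ lies between $1/(1-w+1/R)$ and $1/(1-w)$. When $1-w\ge R^{-1/2}$, the former is at least $(1-\eta)/(1-w)$. Integrating gives

$$(1-\eta)\min\Bigl\{\ln\frac1{1-w},\frac{\ln R}2\Bigr\}\le\psi(w)\le\ln\frac1{1-w}.\tag{6}$$

### B.1 Properties of the Program

**Lemma 2.** *Program (4) can be solved in polynomial time.*

*Proof.* Write $\psi=\max_r\ell_r$, where $\ell_0,\dots,\ell_{R-1}$ are its affine pieces. They have rational coefficients. Fix a test. The left side of its constraint is the maximum of $\sum_{x,r}z_{x,r}\ell_r(\nu(B_x))$ over the polytope

$$z_{x,r}\ge0,\qquad\sum_rz_{x,r}=\mu_{\mathbf y}(x)\quad\text{for all }x.$$

We have $\ell_r(\nu(B_x))=\mathbb E_{h\sim\nu}\,\ell_r(\mathbf 1[h\in B_x])$. By the minimax theorem, the constraint holds for all $\nu$ if and only if some $z$ in this polytope satisfies

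$$\sum_{x,r}z_{x,r}\,\ell_r(\mathbf 1[h\in B_x])\ge1\quad\text{for all }h\in\Omega.$$

These conditions are linear in $(\mathbf y,z)$. Using a separate $z$ for each of the at most $kn$ tests gives an LP of polynomial size. ∎

**Lemma 3.** *Suppose that, under Poisson sampling with means $\mathbf y$, each test fails with probability at most $\delta+\zeta$. Then $\mathbf y/((1-\eta)^2\Lambda)$ is feasible for (4).*

*Proof.* Fix a test and $\nu$, and let $\Psi=\sum_x\mu_{\mathbf y}(x)\psi(\nu(B_x))$. We must show that $\Psi\ge(1-\eta)^2\Lambda$, so we may assume $\Psi\le\Lambda$.

Call $x$ *heavy* if $\nu(B_x)>1-R^{-1/2}$. By (6), heavy points have $\psi(\nu(B_x))\ge(\ln R)/4$, so their total rate is at most $4\Lambda/\ln R$. With probability at least $e^{-4\Lambda/\ln R}$ none of them appears, independently of the other points.

By (5), the random cover formed by the other points therefore fails with probability at most $\delta^{1-\eta}$. Its cost is at least $(1-\eta)\Lambda$ by Lemma 1(a). Applying (6) to these points gives $\Psi\ge(1-\eta)^2\Lambda$. ∎

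**Lemma 4.** *Let $\mathbf y$ be feasible for (4), and let $\theta=\eta/\psi(1)$. Under Poisson sampling with means $t\mathbf y$, each test fails with probability at most $n^\theta e^{-\theta t/(1+\eta)}$.*

*Proof.* Let each point $x$ arrive in continuous time at rate $\mu_{\mathbf y}(x)$. The set $\Omega_t\subseteq\Omega$ of hypotheses surviving at time $t$ is a finite Markov chain.

In a nonempty state $A$, an arrival of $x$ multiplies $|A|^\theta$ by $(1-w_x)^\theta$, where $w_x=|A\cap B_x|/|A|$. By (6), the inequality $1-e^{-u}\ge u/(1+u)$, and the bound $\theta\psi\le\eta$,

$$1-(1-w_x)^\theta\ge1-e^{-\theta\psi(w_x)}\ge\frac{\theta\,\psi(w_x)}{1+\eta}.$$

Multiply by $\mu_{\mathbf y}(x)$, sum over $x$, and apply (4) with $\nu$ uniform on $A$. Since the empty state contributes zero to both sides, we obtain

$$\frac{d}{dt}\mathbb E|\Omega_t|^\theta\le-\frac\theta{1+\eta}\,\mathbb E|\Omega_t|^\theta.$$

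Therefore $\Pr[\Omega_t\ne\emptyset]\le\mathbb E|\Omega_t|^\theta\le n^\theta e^{-\theta t/(1+\eta)}$. ∎

### B.2 Proof of the Approximation Guarantee (Theorem 2)

Choose an integer $b=O(\ln(2k))$ with $b\ge(2/\eta)\ln(k/\zeta)$. For every $s\ge0$,

$$\Pr\bigl[\mathrm{Poi}((1+\eta)s+b)<s\bigr]\le\zeta/k,\qquad\Pr\bigl[\mathrm{Poi}(s)>(1+\eta)s+b\bigr]\le\zeta/k.\tag{7}$$

Indeed, the exponential Markov inequality bounds the two probabilities by

$$\exp\bigl(\eta s-((1+\eta)s+b)(1-e^{-\eta})\bigr)\quad\text{and}\quad\exp\bigl(\eta s-((1+\eta)s+b)\ln(1+\eta)\bigr).$$

Both $1-e^{-\eta}$ and $\ln(1+\eta)$ are at least $\eta/(1+\eta)$, so both bounds are at most $e^{-b\eta/2}$.

We compare fixed and Poisson sample sizes by taking prefixes of one infinite sample sequence per agent. Additional samples never cause a test to fail.

**The LP value.** Let $\mathbf m^\star$ be an optimal allocation. By the first bound in (7), Poisson sampling with means $(1+\eta)m_i^\star+b$ fails each test with probability at most $\delta+\zeta$. By Lemma 3, an optimal solution $\mathbf y$ of (4) satisfies

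$$\mathbf c^\top\mathbf y\le\frac{(1+\eta)\mathrm{OPT}+b\|\mathbf c\|_1}{(1-\eta)^2\Lambda}.$$

**The output.** Compute $\mathbf y$ by Lemma 2. Choose an integer $t=(1+\eta)\ln n+O(1)$ with $t\ge(1+\eta)(\ln n+\theta^{-1}\ln(2/\delta))$, and return

$$m_i=\lceil(1+\eta)ty_i\rceil+b.$$

By Lemma 4 and the second bound in (7), each test fails with probability at most $\delta/2+\zeta\le\delta$. The cost is at most

$$\Bigl(\frac{(1+\eta)^3}{(1-\eta)^2}\cdot\frac{\ln n}\Lambda+O(1)\Bigr)\bigl(\mathrm{OPT}+b\|\mathbf c\|_1\bigr)+(b+1)\|\mathbf c\|_1.$$

Taking $\eta$ small in terms of $\gamma$ completes the proof. ∎

## C Details and Proofs for Section 5

A *Label Cover* instance consists of a bipartite multigraph $(V,U,E)$ without isolated vertices, an alphabet $\Sigma$, and a possibly partial map $\pi_e:\Sigma\to\Sigma$ for each edge. A labeling $f$ satisfies $e=(v,u)$ if $\pi_e(f(v))=f(u)$. The value $\mathrm{val}$ is the largest fraction of edges that one labeling satisfies. Any condition involving an undefined value of $\pi_e$ is read as false. We use the following result.

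**Theorem 4 (Dinur and Steurer, 2014, Corollary 1.4, with exponent 3).** *Given a Label Cover instance of size $N$, with $|E|,|\Sigma|\le N$, it is NP-hard to distinguish $\mathrm{val}=1$ from $\mathrm{val}\le(\log N)^{-3}$.*

Throughout this appendix, fix a rational $\eta\in(0,1/10)$ and a *gadget* $(\Omega,\nu,B_1,\dots,B_D)$. Here $\nu$ is a rational distribution of full support on a finite set $\Omega$, and each $B_j$ is a nonempty proper subset. The weights $a_j=\ln\frac1{1-\nu(B_j)}$ then lie in some interval $[a_{\min},a_{\max}]\subset(0,\infty)$. Implicit constants may depend on $\eta$ and the gadget.

### C.1 Avoiding Families

A *request* is a partial map $J$ from $\Sigma$ to $[D]$. Its *weight* is $\sum_{\tau\in\operatorname{dom}J}a_{J(\tau)}$. A function $z:\Sigma\to\Omega$ *avoids* $J$ if $z(\tau)\notin B_{J(\tau)}$ for all $\tau\in\operatorname{dom}J$.

A function with independent values drawn from $\nu$ avoids a request of weight $w$ with probability exactly $e^{-w}$. The next lemma derandomizes this by the splitting method of Naor et al. (1995).

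**Lemma 5.** *Given $\Sigma$ and an integer $W\ge3$, one can construct, in time polynomial in $|\Sigma|$ and $e^W$, a family $Z\subseteq\Omega^\Sigma$ of size at most $|\Sigma|\,e^{W+O(\ln^2W)}$ such that every request of weight at most $W$ is avoided by some $z\in Z$.*

*Proof.* Let $\ell=\lceil W/a_{\min}\rceil$, $Q=\ell^2$, and $M=\lceil\ln W\rceil$. We first treat the alphabet $\{0,\dots,Q-1\}$.

Choose $W_0=W/M+O(1)$ with $W_0\ge W/M+a_{\max}$ and $e^{W_0}$ an integer, so that comparing a weight with $W_0$ is a rational computation. There are at most $(QD+1)^{W_0/a_{\min}}=e^{O(W)}$ requests of weight at most $W_0$. Given any collection of them, the method of conditional expectations finds a function avoiding at least an $e^{-W_0}$ fraction. Repeating on the remaining requests gives a family $Z_0$ of size $O(We^{W/M})$ in which each of them is avoided by some member.

Form $Z_1$ by cutting the alphabet into $M$ possibly empty intervals and using a member of $Z_0$ on each, in all possible ways. Then

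$$|Z_1|\le(Q+1)^M|Z_0|^M=e^{W+O(\ln^2W)}.$$

A request of weight at most $W$ can be cut into $M$ intervals of weight at most $W_0$: close an interval as soon as its weight reaches $W/M$, and extend the last interval to the end. So the request is avoided by a member of $Z_1$.

Finally, we hash as in Fredman et al. (1984). Identify $\Sigma$ with $\{1,\dots,|\Sigma|\}$ and take a prime $q\in(|\Sigma|,2|\Sigma|]$. Consider the maps $\tau\mapsto(r\tau\bmod q)\bmod Q$ for $1\le r<q$. Two distinct symbols collide under at most a $2/Q$ fraction of them. Since $\binom\ell2\cdot2/Q<1$, some map is injective on any given set of at most $\ell$ symbols. Let $Z$ consist of all compositions of a member of $Z_1$ with one of these maps. ∎

### C.2 The Construction

Take a Label Cover instance from Theorem 4, with $N$ sufficiently large. For $v\in V$, let $p_v=\deg(v)/|E|\ge1/N$.

Choose an integer $W=\Theta(\ln N)$ with $W\ge(D+4)\eta^{-1}\ln N$, and build $Z$ by Lemma 5.

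**Stars and groups.** A *star* is a tuple $s=(e_1,\dots,e_D)$ of edges with a common endpoint $u\in U$, with repetitions allowed. Write $v_j$ for the other endpoint of $e_j$. A *random star* is drawn by choosing $u$ proportionally to its degree and then choosing $D$ independent uniform edges at $u$. Each $e_j$ is then uniform in $E$, so $v_j=v$ with probability $p_v$.

Create $N^2$ *groups* for every star. The total number $G$ of groups lies between $N^2$ and $N^{D+2}$.

**Points.** The domain contains:

- a null point $\bot$;
- a *helper point* $x_{j,v,\sigma}$ for each $(j,v,\sigma)\in[D]\times V\times\Sigma$;
- an *anchor point* $x'_g$ and a *client point* $x''_g$ for each group $g$.

**Hypotheses.** Let $g$ be a group with star $(e_1,\dots,e_D)$. It contains a hypothesis $h_{g,0}$ that equals 1 only on $x'_g$. For each $z\in Z$, it also contains a hypothesis $h_{g,z}$ that equals 1 exactly on $x'_g$, on $x''_g$, and on the points

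$$x_{j,v_j,\sigma}\quad\text{with}\quad z(\pi_{e_j}(\sigma))\in B_j.$$

All other labels are 0. The number $n$ of distinct hypotheses satisfies $N^2\le n\le N^{D+2}(|Z|+1)$. For large $N$, it follows that

$$\ln(4n)\le W+(D+3)\ln N+O(\ln^2W)\le(1+\eta)W.\tag{8}$$

**Agents.** There is one agent of cost 1 for each point other than $\bot$. Its distribution is supported on that point and $\bot$. This determines $k$.

Given a polynomial $P$, which we may take to have nonnegative integer coefficients, set

$$T=N^{D+3}+Nk\,P(k,n).$$

Choose integers $T_{j,v}\in[Ta_jp_v+1,\ Ta_jp_v+3]$, and let

$$\varepsilon=\max_{j,v}\frac1{T_{j,v}}\le\frac N{Ta_{\min}}\le\frac14.$$

The helper agent $(j,v,\sigma)$ puts mass $1/T_{j,v}$ on its point. Each client agent puts mass $2\varepsilon$ on its point, and each anchor agent puts mass 1 on its point. The construction takes polynomial time and does not use $\delta$.

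**Rates.** Let $\kappa_{j,v}=-\ln(1-1/T_{j,v})$. Since $T_{j,v}-1\le1/\kappa_{j,v}\le T_{j,v}$,

$$Ta_jp_v\le1/\kappa_{j,v}\le Ta_jp_v+3.\tag{9}$$

Under an allocation $\mathbf m$, the helper and client points appear independently, because each has a single owner. Point $x$ appears with probability exactly $1-e^{-\mu(x)}$. Writing $m_x$ for the contribution of its owner,

$$\mu(x)=\kappa_{j,v}\,m_x\ \text{ for }x=x_{j,v,\sigma},\qquad\mu(x)=-m_x\ln(1-2\varepsilon)\le4\varepsilon m_x\ \text{ for }x=x''_g.\tag{10}$$

Let $F_g(\mu)$ be the probability that some $h_{g,z}$ agrees with $h_{g,0}$ on all points that appear. This is the failure probability of a random cover of a set of at most $n$ hypotheses, so it is defined for arbitrary nonnegative rates.

When the target is $h_{g,0}$, each $h_{g,z}$ has error $2\varepsilon$ for client $g$. Hence

$$\mathbf m\text{ is feasible}\quad\Longrightarrow\quad F_g(\mu)\le\delta\ \text{ for every }g.\tag{11}$$

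### C.3 Completeness

**Lemma 6.** *Suppose $\mathrm{val}=1$. If the gadget with rates $\boldsymbol\lambda$ has failure probability at most $\delta$ and cost $\Gamma$, then*

$$\mathrm{OPT}\le T\Gamma+3N\Gamma/a_{\min}+DN+G.$$

*Proof.* Let $f$ satisfy every edge. Take one sample from each anchor, $\lceil\lambda_j/\kappa_{j,v}\rceil$ samples from each helper $(j,v,f(v))$, and nothing else. The cost bound follows from (9), $\sum_vp_v=1$, and $\sum_j\lambda_j\le\Gamma/a_{\min}$.

To check feasibility, let the target lie in group $g$. The anchor points eliminate all other groups. Two hypotheses in group $g$ disagree on mass at most $\varepsilon$ for every helper. They disagree on mass zero for every anchor and every client other than $g$. For client $g$, only a pair $\{h_{g,0},h_{g,z}\}$ can disagree. So it suffices that the sample separate $h_{g,0}$ from every $h_{g,z}$.

Let $u$ be the center of the star of $g$. The points $x_{j,v_j,f(v_j)}$ appear independently, with probabilities at least $1-e^{-\lambda_j}$. With probability at least $1-\delta$, the sets $B_j$ whose points appear cover $\Omega$. In that event, each $z$ has $z(f(u))\in B_j$ for one such $j$. Since $\pi_{e_j}(f(v_j))=f(u)$, the corresponding point separates $h_{g,z}$ from $h_{g,0}$. ∎

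### C.4 Soundness

**Lemma 7.** *Fix $\delta_0<1$. Suppose that $N$ is sufficiently large and $\mathrm{val}\le(\log N)^{-3}$. Let $\mathbf m$ be an allocation with rates $\mu$, and let $t\ge1$. If $F_g(\mu/t)\le\delta_0$ for every group $g$, then*

$$\|\mathbf m\|_1>(1-2\eta)\,tTW.$$

*Proof.* Suppose $\|\mathbf m\|_1\le(1-2\eta)tTW$. Let helper and client points appear independently at rates $\mu'=\mu/t$. By (9) and (10),

$$\sum_{j,v,\sigma}a_jp_v\,\mu'(x_{j,v,\sigma})\le(1-2\eta)W,\qquad\sum_g\mu'(x''_g)\le\frac{4NW}{a_{\min}}.\tag{12}$$

Let $\mathcal L_j(v)$ be the random list of labels $\sigma$ for which $x_{j,v,\sigma}$ appears. For a star $s$, define

$$A_s=\sum_ja_j\,|\mathcal L_j(v_j)|,\qquad Y_s=\sum_{j,\sigma}a_j\,\mu'(x_{j,v_j,\sigma}).$$

Say that $s$ *agrees* if $\pi_{e_j}(\sigma)=\pi_{e_{j'}}(\sigma')$ for some $j\ne j'$, $\sigma\in\mathcal L_j(v_j)$ and $\sigma'\in\mathcal L_{j'}(v_{j'})$. Let $\mathcal E_s$ be the event that $s$ agrees and $A_s\le W$. We bound the probability of $\mathcal E_s$ from both sides.

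**Lower bound.** By (12), a random star has $\mathbb E\,Y_s\le(1-2\eta)W$. By Markov's inequality, $Y_s\le(1-\eta)W$ with probability at least $\eta$.

Fix such a star. The variable $A_s$ is a weighted sum of independent indicators, with mean at most $Y_s$ and variance at most $a_{\max}Y_s$. By Chebyshev's inequality,

$$\Pr[A_s>W]\le\frac{a_{\max}}{\eta^2W}.$$

By (12), one of the $N^2$ groups $g$ of this star has $\mu'(x''_g)\le4W/(a_{\min}N)$.

Suppose that $x''_g$ does not appear, that $A_s\le W$, and that $s$ does not agree. Set $J(\tau)=j$ whenever $\tau=\pi_{e_j}(\sigma)$ for some $\sigma\in\mathcal L_j(v_j)$. This is a well-defined request because $s$ does not agree, and its weight is at most $W$. Some $z\in Z$ avoids it. Then $h_{g,z}$ and $h_{g,0}$ coincide on every point that appears.

This outcome has probability at most $F_g(\mu')\le\delta_0$. Hence, for large $N$,

$$\Pr[\mathcal E_s]\ge1-\delta_0-\frac{a_{\max}}{\eta^2W}-\frac{4W}{a_{\min}N}\ge\frac{1-\delta_0}2.$$

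Averaging over stars, we can fix an outcome of the lists for which

$$\Pr_s[\mathcal E_s]\ge\eta(1-\delta_0)/2.\tag{13}$$

**Upper bound.** Let $\ell=\lceil W/a_{\min}\rceil$. For $j\in[D]$ and $r\in[\ell]$, let $f_{j,r}(v)$ be the $r$-th element of $\mathcal L_j(v)$, or an arbitrary label if there is none. On $\mathcal E_s$, every list $\mathcal L_j(v_j)$ has at most $\ell$ elements. So for some $j\ne j'$ and $r,r'\in[\ell]$,

$$\pi_{e_j}(f_{j,r}(v_j))=\pi_{e_{j'}}(f_{j',r'}(v_{j'})).\tag{14}$$

Fix $j,j',r,r'$. Given the center $u$, the two sides of (14) are independent. The probability that they are equal is therefore at most

$$\max_{\tau\in\Sigma}\ \Pr\bigl[\pi_{e_j}(f_{j,r}(v_j))=\tau\bigm|u\bigr].$$

The average of this maximum over $u$ is the fraction of edges satisfied by labeling $V$ with $f_{j,r}$ and each $u$ with its maximizing $\tau$. It is thus at most $\mathrm{val}$. A union bound gives

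$$\Pr_s[\mathcal E_s]\le D^2\ell^2(\log N)^{-3}=O(1/\log N),$$

which contradicts (13). ∎

### C.5 Proof of the Hardness Result (Theorem 3)

Suppose that an algorithm has one of the excluded ratios, with additive polynomial $P$. Choose $\eta$ so small that $(1-\gamma)(1+\eta)^3\le1-5\eta$.

**Fixed $\delta$.** Take a random cover with failure probability at most $\delta$ and cost less than $(1+\eta)\Lambda(\delta)$. Delete its empty sets and its sets of rate zero. Since the cost is finite, the remaining sets have $\nu(B_j)<1$. By continuity, we can perturb $\nu$ to be rational with full support while keeping the cost $\Gamma$ below $(1+\eta)\Lambda(\delta)$. Use the result as the gadget.

If $\mathrm{val}=1$, then Lemma 6 and $T\ge N^{D+3}$ give, for large $N$,

$$\mathrm{OPT}\le(1+\eta)^3\,T\Lambda(\delta).$$

If $\mathrm{val}\le(\log N)^{-3}$, then by (11) we may apply Lemma 7 to an optimal allocation, with $t=1$ and $\delta_0=\delta$. Using (8),

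$$\mathrm{OPT}>(1-2\eta)TW\ge(1-3\eta)\,T\ln n.$$

**Vanishing $\delta$.** Use the partition into $D=\lceil1/\eta\rceil+1$ equal parts as the gadget, so that $D\ln\frac D{D-1}\le1+\eta$. Build the instance, and then set $\delta=\delta(n)$. Since $n\ge N^2$, for large $N$ we have $\delta\le1/4$ and $\ln D\le\eta L$.

The rates $\lambda_j=\ln(D/\delta)$ give failure probability at most $\delta$ and cost $\Gamma\le(1+\eta)^2L$. If $\mathrm{val}=1$, then Lemma 6 gives, for large $N$,

$$\mathrm{OPT}\le(1+\eta)^3\,TL.$$

If $\mathrm{val}\le(\log N)^{-3}$, let $t=\ln(n/\delta)/\ln(4n)$. By (11) and Lemma 1(b), an optimal allocation has $F_g(\mu/t)\le1/2$ for every $g$. Lemma 7 with $\delta_0=1/2$, together with (8), gives

$$\mathrm{OPT}>(1-2\eta)\,tTW\ge(1-3\eta)\,T\ln(n/\delta).$$

**Deciding Label Cover.** Let $\Phi=\ln n$ in the first case and $\Phi=\ln(n/\delta)$ in the second. The assumed ratio is $(1-\gamma)\Phi/\Lambda(\delta)$ or $(1-\gamma)\Phi/L$, respectively. The additive term is $kP(k,n)\le T/N$.

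If $\mathrm{val}=1$, the algorithm returns an allocation of cost at most

$$(1-\gamma)(1+\eta)^3\,T\Phi+T/N\le(1-4\eta)\,T\Phi.$$

If $\mathrm{val}\le(\log N)^{-3}$, every feasible allocation costs more than $(1-3\eta)T\Phi$. The cost of the output therefore distinguishes the two cases of Theorem 4 in polynomial time, so $\mathrm P=\mathrm{NP}$. ∎
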